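\documentclass[10pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[neverdecrease]{paralist}
\usepackage[round]{natbib}

\newcommand*{\ppara}[1]{\noindent\textbf{\textsf{#1}}\,\,}
\newcommand*{\defeq}{\coloneqq}
\newcommand*{\dhh}{d_{\textup{H}}}
\newcommand*{\rd}{\mathrm{d}}
\newcommand*{\EE}{\mathbb{E}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\muM}{\mu_{N}^{\textup{M}}}
\newcommand*{\muS}{\mu_{N}^{\textup{S}}}
\newcommand*{\EM}{\mathcal{E}^{\textup{M}}}
\newcommand*{\ES}{\mathcal{E}^{\textup{S}}}
\newcommand*{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
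\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{The optimal accuracy of randomised misfits in Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\ppara{Abstract:}
We study Bayesian inverse problems with $J$ observations and Gaussian noise, in which the likelihood is replaced by a non-negative random function of $N$ linear measurements of the residual, $4\le N\le J-4$.
The measurements may be adaptive, and the rule is the same at every parameter value.
We ask for the least worst-case Hellinger error of the marginal posterior over problems whose misfit is at most $B$.
For fixed $B$ and unrestricted $J$, it is $\exp(-(\pi/32+o(1))N^2/B)$ as $N\to\infty$.
For finite $J$, it vanishes exactly when $B$ is at most the first zero of a Kummer function, and it passes sharply from nearly $0$ to nearly $1$ at $B=\frac12(J-\sqrt{J(J-N)})$.
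In particular, if misfits at the noise level $J/2$ are allowed and $N/J$ tends to a limit in $(0,1)$, then the error tends to $1$.
For the sample posterior, with $B$ fixed and $J\ge 2N$, the Monte Carlo rate $N^{-1/2}$ cannot be improved.

\smallskip
\ppara{Keywords:} Bayesian inverse problem, randomised misfit, pseudo-marginal method, minimax lower bound, non-negative estimator, phase transition.

\smallskip
\ppara{2020 Mathematics Subject Classification:} 62F15, 62C20, 65C05, 41A29, 68W20.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Bayesian inverse problem (BIP) with Gaussian noise depends on its data through a quadratic misfit $\Phi$, which is half the squared length of a residual vector in $\R^J$ \citep{Stuart}.
When $J$ is large, the randomised misfit approach \citep{Le} replaces $\Phi$ by an estimate $\Phi_N$ formed from $N$ random inner products with that vector.
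One may freeze the randomness, which gives a \emph{sample posterior} $\muS$.
One may also average the random likelihood $e^{-\Phi_N}$, which gives the \emph{marginal posterior} $\muM$ targeted by pseudo-marginal Markov chain Monte Carlo \citep{AR}.

\citet{LST} bounded the Hellinger errors of both measures by moments of $\Phi-\Phi_N$.
For randomised misfits these moments have order $N^{-1/2}$, and their Proposition~4.1 obtains this rate for $\muS$ with sparse random vectors.
This paper determines how much more can be obtained from $N$ inner products, if both the vectors and the formula for $\Phi_N$ may be chosen freely.
For $\muS$ the rate cannot be improved when $J\ge2N$.
For $\muM$, on problems with $\Phi\le B$, the optimal error for fixed $B$ and unrestricted $J$ is
\[
\exp\Bigl(-\Bigl(\frac{\pi}{32}+o(1)\Bigr)\frac{N^2}{B}\Bigr).
\]
When $N$, $J$ and $B<J/2$ grow in proportion there are two thresholds.
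The marginal posterior can be made accurate from $N\approx4B(1-B/J)$ onwards, and exact from $N\approx\sqrt{8BJ}-2B$ onwards, and in neither case earlier.
Both thresholds reach $J$ at $B=J/2$, the expected misfit of the parameter that generated the data.

In earlier work, \citet{Sprungk} and \citet{CL} gave upper and lower bounds for the effect of a given perturbation of $\Phi$, without optimising over approximations of a given cost.
In data subsampling, \citet{Quiroz} reported a posterior error that is inverse quadratic in the subsample size, using a positive bias-corrected likelihood.
The unbiased estimation of the exponential of a Gaussian variance by a Bessel series goes back to \citet{Finney}.
\citet{CD} used it in Monte Carlo simulation and noted that it is positive only on a bounded range, and \citet{LLN} combine Bessel debiasing with sign reweighting.
\citet{JT} showed that, from general unbiased log-likelihood estimates, non-negative unbiased likelihood estimates cannot be produced.
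Our starting point is the finite-$J$ analogue of the Bessel series, a Kummer function of a kind also known from the turning bands method \citep{Gneiting}.
The contribution here is to determine the price of non-negativity.
To our knowledge, neither the optimal exponent nor the two minimax thresholds were known.

Section~\ref{sec:setup} defines the minimax problem, and Section~\ref{sec:main} states the results for the marginal posterior.
Section~\ref{sec:unbounded} treats unbounded misfits and Section~\ref{sec:sample} the sample posterior.
All proofs are in the appendix, which follows the references.

\section{Setup and notation}
\label{sec:setup}

\subsection{Bayesian inverse problems}

A \emph{problem} consists of a prior $\mu_0$ on a measurable space $\mathcal U$, a measurable forward map $G\colon\mathcal U\to\R^J$, data $y\in\R^J$, and a positive-definite noise covariance $\Sigma$.
Its residual, misfit and posterior are
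\[
r(u)\defeq\Sigma^{-1/2}(y-G(u)),\qquad
\Phi(u)\defeq\tfrac12\norm{r(u)}^2,\qquad
\frac{\rd\mu}{\rd\mu_0}\defeq\frac{e^{-\Phi}}{Z},
\]
with $Z\defeq\EE_{\mu_0}[e^{-\Phi}]$.
The Hellinger distance is normalised by $\dhh(\mu,\mu')^2=1-\int\sqrt{\rd\mu\,\rd\mu'}$, so that it is at most $1$.

We assume throughout that $4\le N\le J-4$, and put
\[
n\defeq N/2,\qquad m\defeq J/2,\qquad k\defeq m-n,\qquad d\defeq\sqrt m-\sqrt k .
\]
Two levels of misfit will be important:
\begin{equation}
\label{eq:levels}
B_1\defeq d^2=\tfrac12\bigl(\sqrt J-\sqrt{J-N}\bigr)^2,\qquad
B_2\defeq d\sqrt m=\tfrac12\bigl(J-\sqrt{J(J-N)}\bigr).
\end{equation}
Since $d(\sqrt m+\sqrt k)=n$, we have $N^2/(8J)\le B_1<B_2$ and $N/4\le B_2\le N/2$.

\subsection{Randomised misfit schemes}

\begin{definition}
\label{def:scheme}
A \emph{scheme} with $N$ probes draws a seed $\omega\sim\nu_N$.
Given $r\in\R^J$, it observes
\[
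z_i=\bigl\langle\sigma^{(i)}(\omega,z_1,\dots,z_{i-1}),r\bigr\rangle,\qquad i=1,\dots,N,
\]
and returns a number $W(\omega,r)\in[0,\infty)$ that is a function of $(\omega,z_1,\dots,z_N)$.
All maps are measurable.
The associated random misfit is $\Phi_N(u)\defeq-\log W(\omega,r(u))$.
\end{definition}

The usual randomised misfit has independent probes and $\Phi_N=\frac1{2N}\sum_iz_i^2$.
Write $L(r)\defeq\EE_{\nu_N}[W(\omega,r)]$.
As in \citet{LST}, define probability measures
\[
\rd\muS(u)\propto W(\omega,r(u))\,\rd\mu_0(u),\qquad
\rd\muM(u)\propto L(r(u))\,\rd\mu_0(u).
\]
If normalisation is impossible, we count the Hellinger error as $1$.
For $B>0$, the minimax errors are
\[
\EM(N,J,B)\defeq\inf\sup\dhh(\mu,\muM),\qquad
\ES(N,J,B)\defeq\inf\sup\EE_{\nu_N}\bigl[\dhh(\mu,\muS)^2\bigr]^{1/2},
\]
where the infimum is over schemes and the supremum is over problems with $\Phi\le B$.
Both are non-decreasing in $J$, since residuals can be padded with zeros.

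A scheme may depend on $N$, $J$ and $B$.
It learns about $G$ only by probing the residual at the current parameter, so control variates built from a surrogate model are outside the definition.
The budget is a hard one.
Under a bound on the \emph{expected} number of probes, one could obtain $\muM=\mu$ trivially, by reading the whole residual with probability $N/J$ and otherwise returning $0$.

\section{Minimax error of the marginal posterior}
\label{sec:main}

\subsection{Reduction to one dimension}

Let $T\sim\mathrm{Beta}(n,k)$ and $Kf(x)\defeq\EE[f(xT)]$.
For $x>0$,
\begin{equation}
\label{eq:K}
x^{m-1}Kf(x)=c_K\int_0^x(x-t)^{k-1}t^{n-1}f(t)\,\rd t,\qquad c_K\defeq\frac{\Gamma(m)}{\Gamma(n)\Gamma(k)}.
\end{equation}
Dividing by $x^{k-1}$ shows that
\begin{equation}
\label{eq:mono}
x\mapsto x^nKf(x)\text{ is non-decreasing on any interval $[0,x_0]$ on which }f\ge0.
\end{equation}
Let $P$ be the orthogonal projection onto a uniformly random $N$-dimensional subspace of $\R^J$.
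For $f\ge0$, the \emph{radial scheme} $W=f(\frac12\norm{Pr}^2)$ has $L(r)=Kf(\frac12\norm r^2)$.

\begin{lemma}
\label{lem:reduction}
\begin{compactenum}[(a)]
\item For every scheme there is a measurable $f\colon[0,\infty)\to[0,\infty]$ such that, for all $x\ge0$, the average of $L$ over the sphere $\{\frac12\norm r^2=x\}$ is $Kf(x)$. If $W\le1$, then $f\le1$.
\item The infimum defining $\EM$ may be restricted to radial schemes, and
\begin{equation}
\label{eq:D}
\EM(N,J,B)^2=1-\sech(D/4),\qquad D\defeq\inf_{f\ge0}\ \osc_{0\le x\le B}\log\bigl(e^xKf(x)\bigr).
\end{equation}
Here $\osc=\sup-\inf$, taken to be $\infty$ if the function has an infinite value.
\end{compactenum}
\end{lemma}

Thus $\EM\le D/\sqrt{32}$, with asymptotic equality as $D\to0$.
The rotation argument behind (a) is standard; see \citet{WWZ} for trace estimation.

Without the constraint $f\ge0$, the problem in \eqref{eq:D} would be solved by the Kummer function
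\[
f_0(t)\defeq{}_1F_1(m;n;-t)=\sum_{j\ge0}\frac{(m)_j}{(n)_j}\frac{(-t)^j}{j!},
\]
where $(\cdot)_j$ is the rising factorial.
Indeed $\EE[T^j]=(n)_j/(m)_j$, so $Kf_0(x)=e^{-x}$.
However, $f_0$ changes sign.

\begin{lemma}
\label{lem:kummer}
\begin{compactenum}[(a)]
\item $f_0(t)^2+tf_0'(t)^2/m\le1$ for $t\ge0$.
\item $f_0$ has a first positive zero $B_0$, which is simple, and $B_1<B_0\le n$. On $[0,B_0]$ the function $f_0$ decreases and $f_0(t)\le e^{-mt/n}$. On $[0,B_1]$ we have $f_0\ge e^{-n}$.
\item $B_0/B_1\to1$ as $N\to\infty$, uniformly in $J$.
\end{compactenum}
\end{lemma}

We call the radial scheme with $f_+\defeq f_0\mathbf 1_{[0,B_0]}$ the \emph{clipped scheme}.
It takes values in $[0,1]$ and does not depend on $B$.

\subsection{Thresholds for exactness and accuracy}

\begin{theorem}[Exactness]
\label{thm:exact}
$\EM(N,J,B)=0$ if and only if $B\le B_0$.
In that case the clipped scheme gives $\muM=\mu$ for every problem with $\Phi\le B$.
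\end{theorem}

In particular, $N\ge\sqrt{8BJ}$ probes suffice for exact pseudo-marginal inference.
Beyond $B_0$, the error stays small up to the second level in \eqref{eq:levels}.

\begin{theorem}[Accuracy]
\label{thm:threshold}
\begin{compactenum}[(a)]
\item If $B\le B_2$, then the worst-case error of the clipped scheme, and hence $\EM(N,J,B)$, is at most
\[
N^{3/2}\exp\Bigl(-\frac{(B_2-B)^3}{3BB_2}\Bigr).
\]
\item If $B>B_2+\sqrt N$, then
\[
\EM(N,J,B)^2\ge1-2\exp\Bigl(-\frac{(B-B_2-\sqrt N)^3}{64B^2}\Bigr).
\]
\end{compactenum}
\end{theorem}

The transition therefore takes place within $O(N^{2/3}(\log N)^{1/3})$ of $B_2$, uniformly in $J$.
When $J/N\to\infty$ we have $B_2\sim N/4$, so that four probes per unit of misfit are asymptotically necessary and sufficient.
The two theorems and Lemma~\ref{lem:kummer}(c) immediately give the following.

\begin{corollary}
\label{cor:phases}
Let $J\to\infty$, $N/J\to\alpha\in(0,1)$ and $2B/J\to\beta\in(0,\infty)$.
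Put $\gamma\defeq1-\sqrt{1-\alpha}$.
\begin{compactenum}[(a)]
\item If $\beta<\gamma^2$, then eventually $\EM=0$.
\item If $\gamma^2<\beta<\gamma$, then eventually $0<\EM\le e^{-cJ}$, for some $c=c(\alpha,\beta)>0$.
\item If $\beta>\gamma$, then $\EM\to1$.
\end{compactenum}
\end{corollary}

In a correctly specified model the true parameter has misfit $\frac12\chi^2_J\approx J/2$.
This corresponds to $\beta=1$, which falls under (c) for every $\alpha<1$.
The obstruction there is local: by \eqref{eq:mono}, the slope of $-\log Kf$ at $x$ is at most $N/(2x)$, whereas the correct slope is $1$.
Near the noise level, the rotational average of any scheme is thus at least as flat as the likelihood raised to a power of about $N/J$.

\subsection{The optimal rate}

For $a>0$ define
\begin{equation}
\label{eq:HL}
H(a)\defeq\frac2\pi\int_a^\infty\arctan\Bigl(\frac1s\Bigr)\frac{\rd s}s,\qquad
\Lambda(a)\defeq\int_0^a\arctan\Bigl(\frac1s\Bigr)\rd s=\frac12\log(1+a^2)+a\arctan\frac1a .
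\end{equation}
The function $H$ is a decreasing bijection of $(0,\infty)$.
As $a\to0$, we have $\Lambda(a)\sim\pi a/2$ and
$H(a)=\log(1/a)+\frac2\pi\int_0^a s^{-1}\arctan s\,\rd s=\log(1/a)+o(1)$.
Hence
\[
\Theta(\zeta)\defeq\frac{\Lambda\bigl(H^{-1}(\log(1/\zeta))\bigr)}{16\zeta}\quad(0<\zeta<1),\qquad\Theta(0)\defeq\frac\pi{32},
\]
defines a continuous function on $[0,1)$.

\begin{theorem}[Optimal exponent]
\label{thm:rate}
Fix $B>0$, and let $N\to\infty$ with $J=J(N)$ such that $N^2/(8BJ)\to\zeta\in[0,1)$.
Then
\[
\EM(N,J,B)=\exp\Bigl(-\bigl(\Theta(\zeta)+o(1)\bigr)\frac{N^2}B\Bigr).
\]
Consequently, $\sup_J\EM(N,J,B)=\exp(-(\pi/32+o(1))N^2/B)$.
\end{theorem}

For $\zeta>1$ the error is eventually zero, by Theorem~\ref{thm:exact}.
For comparison, the usual misfit with Gaussian probes has $L=(1+2\Phi/N)^{-N/2}$, whose worst-case error for fixed $B$ has order $1/N$.

The scheme that attains the exponent adds to $f_0$ a correction which covers its negative part and is almost annihilated by $K$.
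The lower bound uses a probability density which lies mainly where $f_0$ is negative and is a signed mixture, with controlled total mass, of the laws of $xT$ for $x\le B$.
Both are built from outer functions on a half-plane.
Complex-analytic solutions of statistical linear programs appear, for example, in \citet{PSW}.
The particular difficulty here is that the mixture must be non-negative everywhere.
We prove this by a saddle-point argument, similar in spirit to those for coefficients of large powers \citep{DeAngelis}.

\section{Application: unbounded misfits}
\label{sec:unbounded}

Gaussian priors commonly lead to unbounded misfits.
The clipped scheme then still converges exponentially fast, with no moment assumption and no dependence on $J$ except through $Z$.

\begin{theorem}
\label{thm:unbounded}
\begin{compactenum}[(a)]
\item For every problem, the clipped scheme satisfies
\[
\dhh(\mu,\muM)^2\le\frac{N^{3/2}}Z\Bigl(\frac2e\Bigr)^{N/2}
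\qquad\text{and}\qquad
\frac{\EE_{\nu_N}[W(\omega,r(u))^2]}{L(r(u))^2}\le e^{4\Phi(u)^2/N}.
\]
\item There is an absolute constant $c>0$ such that every scheme has $\dhh(\mu,\muM)^2\ge c\,(2e)^{-N/2}$ for some problem with $Z\ge1/2$.
\end{compactenum}
\end{theorem}

By (b), the bound on $\Phi$ in Theorem~\ref{thm:rate} cannot be replaced by a lower bound on $Z$.
The second inequality in (a) matters for sampling, since pseudo-marginal chains are sensitive to the relative variance of the likelihood estimate.

\section{Application: the sample posterior}
\label{sec:sample}

The improvements above depend on averaging over the seed.
For a frozen seed, Lemma~\ref{lem:reduction}(a) gives the following.

\begin{proposition}
\label{prop:sample}
For each $B>0$ there are constants $c_B,C_B>0$ such that
\[
c_B\sqrt{\frac1N-\frac1J}\le\ES(N,J,B)\le C_B\sqrt{\frac1N-\frac1J}.
\]
\end{proposition}

Hence, for $J\ge2N$, the rate in \citet[Proposition~4.1]{LST} cannot be improved by other probes, by adaptivity, or by non-linear processing.

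\begin{remark}
The upper bound comes from the elementary inequality
\begin{equation}
\label{eq:elementary}
\dhh(\mu,\muS)^2\le\frac1{2Z}\norm{\Phi-\Phi_N}^2_{L^2_{\mu_0}}\qquad(\Phi,\Phi_N\ge0),
\end{equation}
a variant of the estimates of \citet{Sprungk} for which we claim no novelty.
For the usual misfit with Gaussian probes it gives $\EE_{\nu_N}[\dhh(\mu,\muS)^2]\le\norm\Phi_{L^2_{\mu_0}}^2/(NZ)$.
This is the convergence asked about in \citet[Remark~4.2]{LST}.
\end{remark}

\section{Concluding remarks}

Moment bounds on $\Phi-\Phi_N$ give the right rate for the sample posterior of a randomised misfit.
For the marginal posterior, the only obstruction to exactness is that the likelihood estimate must be non-negative, and Theorems~\ref{thm:exact}, \ref{thm:threshold} and~\ref{thm:rate} quantify its effect.

These results count linear measurements and not arithmetic operations; our schemes use dense projections.
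The lower bounds are worst-case statements, witnessed by two-point priors, and do not restrict compression that exploits a known forward model.
We have not determined the optimal constant $c(\alpha,\beta)$ in Corollary~\ref{cor:phases}(b), or the optimal base of the exponential in Theorem~\ref{thm:unbounded}.

\section*{Appendix: Proofs of Results}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Auxiliary symbols are local to each proof.
We shall use two identities, valid for $z=\sigma+i\xi$ with $\sigma>0$ and for $p,s>0$:
\begin{align}
\label{eq:logid}
\log\Bigl(1+\frac zp\Bigr)&=\frac2\pi\int_0^\infty\arctan\Bigl(\frac zs\Bigr)\frac{s\,\rd s}{s^2+p^2},\\
\label{eq:harm}
\re\arctan\Bigl(\frac zs\Bigr)&=\frac\pi2-\frac12\int_{-s}^s\frac{\sigma\,\rd v}{\sigma^2+(v-\xi)^2}.
\end{align}
The first follows by differentiation in $z$, and the second from the logarithmic formula for $\arctan$.
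The quantity \eqref{eq:harm} lies in $(0,\pi/2)$ and is strictly increasing in $|\xi|$.
As $\sigma\to0$, it tends to $0$ if $|\xi|<s$ and to $\pi/2$ if $|\xi|>s$.

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
(a) Apply Gram--Schmidt to the probes as they are made, replacing any probe in the span of its predecessors by the first coordinate vector outside that span.
The original answers can be recovered from the new ones, so we may assume that the probes are orthonormal.
Fix $\omega$ and let $r$ be uniform on the sphere $\frac12\norm r^2=x$.
By induction on $i$, conditionally on $z_1,\dots,z_{i-1}$, the component of $r$ orthogonal to the first $i-1$ probes is uniform on the sphere of squared radius $2x-\sum_{j<i}z_j^2$ in their orthogonal complement.
Hence $(z_1,\dots,z_N)$ has the law of the first $N$ coordinates of $r$.
This is the law of $\sqrt{2xT}\,\vartheta$, with $\vartheta$ uniform on the unit sphere of $\R^N$ and independent of $T$.
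Let $f(t)$ be the mean output, over $\omega$ and $\vartheta$, when the answers are $\sqrt{2t}\,\vartheta$.
Tonelli's theorem gives (a).

(b) Fix a scheme, and let $D_W$ be the oscillation of $\log L(r)+\frac12\norm r^2$ on the ball $\frac12\norm r^2\le B$.
We claim that its worst-case squared error is $1-\sech(D_W/4)$.
If $L$ takes the value $0$ or $\infty$ on the ball, a one-point prior shows this.
Otherwise, with $h\defeq(L(r(\cdot))e^{\Phi})^{1/2}$,
\[
1-\dhh(\mu,\muM)^2=\EE_\mu[h]\big/\EE_\mu[h^2]^{1/2}.
\]
If $0<h_1\le h\le h_2$, then $(h-h_1)(h_2-h)\ge0$ gives the Kantorovich-type bound
\[
(h_1+h_2)\EE_\mu[h]\ge\EE_\mu[h^2]+h_1h_2\ge2\sqrt{h_1h_2\EE_\mu[h^2]}.
\]
So $1-\dhh^2\ge\sech(\frac12\log(h_2/h_1))$.
Equality holds if $h$ takes the values $h_1,h_2$ with posterior weights proportional to $h_2,h_1$.
Any two residuals in the ball, with any positive posterior weights, arise from a two-point prior.
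This proves the claim.

Averaging over spheres cannot increase the oscillation, so $D_W\ge D$ by (a).
Conversely, if $f$ has finite oscillation in \eqref{eq:D}, its infinite values can be replaced by $0$ without changing $Kf$ on $[0,B]$.
The resulting radial scheme has $D_W$ equal to that oscillation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kummer}]
The power series gives Kummer's equation
\begin{equation}
\label{eq:ode}
tf_0''+(n+t)f_0'+mf_0=0,\qquad f_0(0)=1,\quad f_0'(0)=-m/n.
\end{equation}
In particular, positive zeros are simple.
The expression in (a) has derivative $(1-2n-2t)f_0'^2/m\le0$, which proves (a).

(b) If $f_0\ge0$ on $[0,x_0]$, then $x^ne^{-x}$ is non-decreasing there by \eqref{eq:mono}, so $x_0\le n$.
Thus $B_0$ exists and $B_0\le n$.
On $[0,B_0)$, the function $w\defeq-f_0'/f_0$ satisfies
\[
tw'=tw(w-1)-nw+m,\qquad w(0)=m/n>1.
\]
Equivalently, $(t^n(w-m/n))'=t^nw(w-1)$.
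Hence $w\ge m/n$ throughout, which gives the monotonicity and the upper bound.
Put $w_*\defeq\sqrt m/d>m/n$.
At a point where $w=w_*$ we have $tw'=\sqrt{mk}\,(t/B_1-1)$, so $w$ cannot reach $w_*$ from below before $B_1$.
Therefore $f_0(t)\ge e^{-w_*t}\ge e^{-B_2}\ge e^{-n}$ for $t\le\min\{B_0,B_1\}$, and $B_0>B_1$.

(c) As a function of $\log t$, $U\defeq t^{(n-1)/2}e^{t/2}f_0$ satisfies $U''+qU=0$, where
\[
4q=4mt-(n+t)^2+2n-1=(t-B_1)(n^2/B_1-t)+2n-1.
\]
Fix $\delta>0$.
If $n\le(1+3\delta)B_1$, then $B_0\le(1+3\delta)B_1$ by (b).
Otherwise, for $t/B_1\in[1+\delta,1+2\delta]$,
\[
4q\ge\delta n^2\bigl(1-(1+2\delta)(1+3\delta)^{-2}\bigr).
\]
Sturm's comparison theorem gives a zero in this interval once $n$ exceeds a bound depending only on $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Since $T\le1$, we have $Kf_+(x)=Kf_0(x)=e^{-x}$ for $x\le B_0$.
Conversely, suppose that $D=0$.
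After rescaling, there are $f_j\ge0$, $j\geq1$, with $Kf_j\to Kf_0$ uniformly on $[0,B]$.
By \eqref{eq:K}, the functions $t^{n-1}f_j$ are locally integrable on $[0,B)$, and their Riemann--Liouville integrals of order $k$ converge uniformly to that of $t^{n-1}f_0$.
The same then holds for the integrals of order $2k$, which is an integer.
Differentiating $2k$ times shows that $t^{n-1}f_j\to t^{n-1}f_0$ as distributions on $(0,B)$.
Thus $f_0\ge0$ on $(0,B)$.
Since $f_0$ changes sign at $B_0$, we have $B\le B_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Let $g\defeq Kf_+$ and $R(x)\defeq e^xg(x)$.
Since $f_+$ is Lipschitz, $g'(x)=\EE[Tf_+'(xT)]$, and so
\[
x^m(g+g')(x)=c_K\int_0^{\min\{x,B_0\}}(x-t)^{k-1}\bigl(xt^{n-1}f_0+t^nf_0'\bigr)\,\rd t.
\]
By \eqref{eq:ode}, the integrand is the $t$-derivative of $-k^{-1}t^n(f_0+f_0')(x-t)^k$.
Hence
\begin{equation}
\label{eq:Rprime}
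R'(x)=\frac{c_K}k\,B_0^n|f_0'(B_0)|\;e^xx^{-m}(x-B_0)_+^k .
\end{equation}
In particular $R\ge1$ on $[0,\infty)$.

We bound the constant by Laplace inversion.
By \eqref{eq:K} and $Kf_0=e^{-x}$, the Laplace transform of $t^{n-1}f_0$ is $\Gamma(n)\lambda^k(1+\lambda)^{-m}$ for $\re\lambda>0$.
The function $(t^nf_0)'$ has polynomial growth by Lemma~\ref{lem:kummer}(a), and its transform is
\[
\Gamma(n)\frac{\lambda^k}{(1+\lambda)^m}\cdot\frac{n\lambda-k}{1+\lambda}.
\]
Invert along $\lambda=(\sqrt k+i\xi)/d$.
There $1+\lambda=(\sqrt m+i\xi)/d$ and $n\lambda-k=\sqrt{mk}+i\xi(\sqrt m+\sqrt k)$, so the last factor has modulus at most $n$.
The function $\frac k2\log(1+v/k)-\frac m2\log(1+v/m)$ of $v\ge0$ has derivative
\[
-\frac{nv}{2(k+v)(m+v)}\le-\frac v{(m+v)^2},
\]
so it is at most $1-\log(1+v/m)$.
Taking $v=\xi^2$ and integrating over $\xi$, we find
\begin{equation}
\label{eq:flux}
B_0^n|f_0'(B_0)|\le\frac e2\,n\,\Gamma(n)\,d^{n-1}\sqrt m\;k^{k/2}m^{-m/2}e^{B_0\sqrt k/d}.
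\end{equation}

Let $B_0<x\le B_2$.
The function $t\mapsto e^{t\sqrt k/d}(x-t)^k$ decreases on $[B_1,x]$, because $x-t\le B_2-B_1=d\sqrt k$.
After substituting \eqref{eq:flux} into \eqref{eq:Rprime}, we may therefore replace $B_0$ by $B_1$.
Next,
\[
\frac{\rd}{\rd x}\log\bigl(e^xx^{-m}(x-B_1)^k\bigr)=\frac{(B_2-x)^2}{x(x-B_1)}\ge\Bigl(\frac{B_2}x-1\Bigr)^2 .
\]
Define
\begin{equation}
\label{eq:I}
I(x)\defeq\int_x^{B_2}\Bigl(\frac{B_2}s-1\Bigr)^2\rd s=\frac{B_2^2}x-x-2B_2\log\frac{B_2}x\ \ge\ \frac{(B_2-x)^3}{3xB_2},
\end{equation}
where the inequality follows by comparing derivatives.
Then $e^xx^{-m}(x-B_1)^k\le e^{d\sqrt m}d^{-n}k^{k/2}m^{-m/2}e^{-I(x)}$.
Combining these estimates,
\[
R'(x)\le\frac e2\cdot\frac nd\cdot\frac{\sqrt m\,\Gamma(m)(e/m)^m}{\Gamma(k+1)(e/k)^k}\,e^{-I(x)}
\le\frac e2\cdot\frac{\sqrt m+\sqrt k}{\sqrt k}\,e^{-I(x)}\le2\sqrt N\,e^{-I(x)}.
\]
Here we used that the Stirling ratio $\sqrt s\,\Gamma(s)(e/s)^s$ decreases in $s$, and that $m/k\le1+N/4\le N/2$.
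For $x\le B_0$ we have $R'=0$.
Since $I$ decreases and $B_2\le N/2$,
\begin{equation}
\label{eq:R}
0\le R(x)-1\le N^{3/2}e^{-I(x)}\qquad(0<x\le B_2).
\end{equation}
The oscillation of $\log R$ on $[0,B]$ is thus at most $N^{3/2}e^{-I(B)}$.
The claim follows from \eqref{eq:I} and the formula for the worst-case error in the proof of Lemma~\ref{lem:reduction}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Put $p\defeq k-1\ge1$, $q\defeq m-1$ and $x_1\defeq q-\sqrt{pq}$.
Then
\[
x_1-B_2=\frac{m+k-1}{\sqrt{mk}+\sqrt{pq}}-1\le\sqrt{m/k}\le\sqrt N .
\]
Let $\delta\defeq(B-x_1)/2>0$ and $x_2\defeq x_1+\delta$.
By \eqref{eq:D} and $\sech s\le2e^{-s}$, it suffices to prove $D\ge\delta^3/(2B^2)$.
Take $f\ge0$ such that $\log R$ has finite oscillation on $[0,B]$, where $R\defeq e^xKf$.

If $x_2>n$, then \eqref{eq:mono} gives
\[
\log\frac{R(B)}{R(x_2)}\ge\int_{x_2}^B\Bigl(1-\frac nx\Bigr)\rd x\ge\frac{\delta^2}{2B}\ge\frac{\delta^3}{2B^2}.
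\]
Suppose that $x_2\le n$, and put $s\defeq x_2(n-x_2)/(q-x_2)\ge0$.
The polynomial $x^2-(n+s)x+qs$ has the root $x_2$.
Its other root $x_0$ satisfies $(q-x_0)(q-x_2)=pq$ and $x_0x_2=qs$.
Since $q-x_2=\sqrt{pq}-\delta$, it follows that $s\le x_0\le x_1-\delta$.
On $[x_1,B]$ let
\[
\phi(x)\defeq q\log x-x-p\log(x-s),\qquad\text{so that}\qquad\phi'(x)=\frac{(x-x_0)(x_2-x)}{x(x-s)}.
\]
Then $|\phi'(x)|\ge\delta|x-x_2|/B^2$, and $\phi(x_2)$ exceeds both $\phi(x_1)$ and $\phi(B)$ by at least $\delta^3/(2B^2)$.

By \eqref{eq:K}, $(x^qKf(x))^{1/p}$ is the $L^p$ norm of $t\mapsto(x-t)_+$ with respect to a positive measure.
It is therefore convex in $x$, and its ratio to $x-s$ is quasi-convex.
The logarithm of that ratio is $(\phi+\log R)/p$.
Hence $\phi+\log R$ at $x_2$ is at most the larger of its values at $x_1$ and $B$.
This forces $\osc\log R\ge\delta^3/(2B^2)$.
\end{proof}

For Theorem~\ref{thm:rate}, it suffices by \eqref{eq:D} to estimate $D$.
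By monotonicity in $J$, we may change $J$ by one and assume that $k$ is an integer.
Then $K$ maps $t^\theta$ to $M(\theta)x^\theta$, where
\[
M(\theta)\defeq\EE[T^\theta]=\prod_{j=0}^{k-1}\Bigl(1+\frac\theta{n+j}\Bigr)^{-1}\qquad(\re\theta>-n).
\]
The hypotheses give $k\sim m$, $kB_1\sim n^2/4$ and $B_1/B\to\zeta$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}, upper bound]
For large $N$, define $a_N$ by $H(a_N)=\log(B/B_1)+n^{-1/3}$.
Put $\tau\defeq ka_N$ and $b\defeq n^{3/2}$.
If $\zeta>0$, then $a_N\to H^{-1}(\log(1/\zeta))$, and if $\zeta=0$, then $a_N\sim B_1/B$.
In both cases,
\begin{equation}
\label{eq:tau}
\tau\asymp n^2,\qquad k\Lambda(a_N)\sim\Theta(\zeta)N^2/B.
\end{equation}
Let $\lambda(s)\defeq-\log|M(is)|$, so that $\lambda'(s)=\sum_{j<k}s/(s^2+(n+j)^2)$.
Comparison with integrals gives
\begin{equation}
\label{eq:lambda}
\arctan(k/s)-\arctan(n/s)\le\lambda'(s)\le\pi/2\qquad(s>0).
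\end{equation}
On $\re\theta>0$ define
\[
A(\theta)\defeq\exp\Bigl(-\frac2\pi\int_0^\tau\arctan\Bigl(\frac\theta s\Bigr)\lambda'(s)\,\rd s\Bigr).
\]
By \eqref{eq:harm}, this analytic function is bounded by $1$.
Its boundary values satisfy $|A(is)|=|M(is)|$ for almost every $|s|<\tau$, and $|A(is)|=e^{-\lambda(\tau)}$ for almost every $|s|>\tau$.
Let $\Pi(\rd s)\defeq b\,\rd s/(\pi(b^2+s^2))$ and, for $t>0$,
\[
h(t)\defeq\frac{A(b)}{M(b)}\Bigl(\frac tB\Bigr)^b-\int_{-\tau}^\tau\frac{A(is)}{M(is)}\Bigl(\frac tB\Bigr)^{is}\Pi(\rd s).
\]
The first term is positive.
The integral is real, by conjugate symmetry, and has modulus at most $1$.
Set $h(0)\defeq0$ and $f\defeq f_0+e^{-n}h$.

We check that $f\ge0$.
On $[0,B_1]$ this follows from $f_0\ge e^{-n}$ and $h\ge-1$.
By \eqref{eq:logid}, \eqref{eq:lambda} and $\arctan v\ge v-v^3/3$,
\[
\frac1b\log\frac{A(b)}{M(b)}=\frac2{\pi b}\int_\tau^\infty\arctan\Bigl(\frac bs\Bigr)\lambda'(s)\,\rd s
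\ge H(a_N)-\frac n\tau-\frac{b^2}{\tau^2}=\log\frac B{B_1}+n^{-1/3}-O(n^{-1}).
\]
So for $t\ge B_1$ and large $N$ we have $h(t)\ge\exp(\frac12n^{7/6})-1\ge e^n$.
Since $f_0\ge-1$, this gives $f(t)\ge0$.

For $0<x\le B$, the function $A(\theta)(x/B)^\theta$ is bounded and analytic on $\re\theta>0$.
Its value at $b$ is therefore the Poisson integral $\int_\R A(is)(x/B)^{is}\,\Pi(\rd s)$.
Hence
\[
Kh(x)=\int_{|s|>\tau}A(is)\Bigl(\frac xB\Bigr)^{is}\Pi(\rd s),
\]
and $|e^xKf(x)-1|\le e^{B-\lambda(\tau)}$ on $[0,B]$.
Finally, \eqref{eq:lambda} gives
\[
\lambda(\tau)\ge k\Lambda(a_N)-n\Lambda(\tau/n)=k\Lambda(a_N)-O(n\log n).
\]
With \eqref{eq:tau}, this proves the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}, lower bound]
First let $0<\zeta<1$, so that $n^2/k\to4B\zeta$.
Let $a$ solve $H(a)=\log(1/\zeta)$.

\emph{Step 1: an auxiliary function.}
For $\re z>0$ put
\[
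\Psi(z)\defeq\frac2\pi\int_a^\infty\arctan\Bigl(\frac zs\Bigr)\Lambda'(s)\,\rd s,\qquad\text{so that}\qquad
\Psi'(z)=\frac2\pi\int_a^\infty\frac{s\Lambda'(s)}{s^2+z^2}\,\rd s .
\]
On $(0,\infty)$ we have $\Psi(0+)=0$ and $\Psi''<0$, and $\Psi'$ decreases from $\log(1/\zeta)$ to $0$.
By \eqref{eq:harm}, $\re\Psi(\sigma+i\xi)$ is strictly increasing in $|\xi|$.
Since $\Lambda'(s)=\int_0^1s(s^2+p^2)^{-1}\rd p$, identity \eqref{eq:logid} gives
\begin{equation}
\label{eq:Psi}
\Psi(z)=\int_0^1\log\Bigl(1+\frac zp\Bigr)\rd p-\frac2\pi\int_0^a\arctan\Bigl(\frac zs\Bigr)\Lambda'(s)\,\rd s.
\end{equation}
In particular,
\begin{equation}
\label{eq:RePsi}
\re\Psi(z)\ge\int_0^1\log\Bigl|1+\frac zp\Bigr|\,\rd p-\Lambda(a).
\end{equation}
Formula \eqref{eq:Psi} also shows that, on each half-plane $\re z\ge\sigma_0>0$, the function $\Psi(z)-\log z$ is bounded and tends to $1-\Lambda(a)$ as $|z|\to\infty$.
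Thus $e^{-k\Psi(z)}=O(|z|^{-k})$ there, and
\[
F_0(v)\defeq\frac k{2\pi i}\int_{\re z=\sigma}e^{k(zv-\Psi(z))}\,\rd z
\]
does not depend on $\sigma>0$.
It is real and continuous, vanishes for $v\le0$, and has Laplace transform $e^{-k\Psi(\theta/k)}$ for $\re\theta>0$.
For each $\sigma>0$ there is $C_\sigma$, independent of $k\ge2$, with
\begin{equation}
\label{eq:F0}
|F_0(v)|\le C_\sigma\,k\,e^{k(\sigma v-\Psi(\sigma))}.
\end{equation}

\emph{Step 2: for each $\sigma_0>0$ and all large $k$, $F_0>0$ on $(0,\Psi'(\sigma_0)]$.}
Write $v=\Psi'(\sigma)$ with $\sigma\ge\sigma_0$, and substitute $z=\sigma(1+i\xi)$.
Then $F_0(v)$ is a positive multiple of
\[
\sqrt k\int_\R e^{-k\phi_\sigma(\xi)}\,\rd\xi,\qquad
\phi_\sigma(\xi)\defeq\Psi(\sigma(1+i\xi))-\Psi(\sigma)-i\sigma\xi\Psi'(\sigma).
\]
Suppose that this real number is non-positive along sequences $k_j\to\infty$ and $\sigma_j\ge\sigma_0$.
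We may assume that $\sigma_j\to\sigma\in[\sigma_0,\infty]$.
By Step~1, $\phi_{\sigma_j}\to\phi_\sigma$ locally uniformly on $|\im\xi|<1$, where $\phi_\infty(\xi)\defeq\log(1+i\xi)-i\xi$.
All these functions, including the limit, satisfy $\phi(0)=\phi'(0)=0$, $\phi''(0)>0$ and $\re\phi>0$ on $\R\setminus\{0\}$.
Moreover $\re\phi_{\sigma_j}(\xi)\ge\log|1+i\xi|-C$ on $\R$, uniformly in $j$.
Treating small, intermediate and large $|\xi|$ separately, we obtain $c>0$ such that $\re\phi_{\sigma_j}(\xi)\ge c\log(1+\xi^2)$ on $\R$ for all large $j$.
After the substitution $\xi=w/\sqrt{k_j}$, the integrand is bounded by $(1+cw^2)^{-1}$ once $ck_j\ge1$.
By dominated convergence the displayed quantity tends to $\sqrt{2\pi/\phi_\sigma''(0)}>0$, a contradiction.

\emph{Step 3: a probability density.}
Fix $\delta>0$, put $b\defeq\delta k$, and for $v\ge0$ define
\[
F(v)\defeq b\,e^{k\Psi(2\delta)}e^{-bv}\int_0^ve^{-bs}F_0(s)\,\rd s .
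\]
Let $v_*\defeq\Psi'(\delta/2)$.
For large $k$, Step~2 gives $F\ge0$ on $[0,v_*]$.
For $v>v_*$, estimate \eqref{eq:F0} with $\sigma=\delta/2$ gives
\[
\int_0^ve^{-bs}F_0(s)\,\rd s\ge e^{-k\Psi(\delta)}-\frac{2C_{\delta/2}}\delta\,e^{-k(\Psi(\delta/2)+\delta v_*/2)}.
\]
This is positive for large $k$, because $\Psi(\delta)<\Psi(\delta/2)+\delta v_*/2$ by strict concavity.
So $F\ge0$ everywhere.
Its Laplace transform is
\begin{equation}
\label{eq:Fhat}
\widehat F(\theta)=\frac b{b+\theta}\exp\bigl(-k[\Psi(2\delta+\theta/k)-\Psi(2\delta)]\bigr)\qquad(\re\theta>-b).
\end{equation}
As $\widehat F(0)=1$, $F$ is the density of a random variable $Y\ge0$.

\emph{Step 4: $F$ as a signed mixture.}
The function $1/M$ is a polynomial.
Let $\re\theta>-b$ and $z\defeq2\delta+\theta/k$.
Then $|n+j+\theta|\le|n+j+kz|$, and $|1+z/p|$ decreases in $p>0$.
With \eqref{eq:RePsi}, this gives
\[
\Bigl|\frac1{M(\theta)}\Bigr|\le\prod_{j<k}\Bigl|1+\frac{kz}{n+j}\Bigr|\le\exp\Bigl(k\int_0^1\log\Bigl|1+\frac zp\Bigr|\rd p\Bigr)\le e^{k\re\Psi(z)+k\Lambda(a)}.
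\]
Therefore
\[
\Bigl|\frac{\widehat F(\theta)}{M(\theta)}\Bigr|\le\frac{Qb}{|b+\theta|},\qquad Q\defeq e^{k(\Lambda(a)+\Psi(2\delta))}.
\]
So $\widehat F/M$ belongs to the Hardy space $H^2$ of $\re\theta>-b/2$.
By the Paley--Wiener theorem, it is the Laplace transform of a function $\rho$ on $(0,\infty)$ with $\int_0^\infty e^{bv}|\rho(v)|^2\rd v\le Q^2b$.
The Cauchy--Schwarz inequality gives $\norm\rho_{L^1}\le Q$.
Since $M$ is the Laplace transform of the density of $-\log T$, $F$ is the convolution of that density with $\rho$.
By Fubini's theorem,
\begin{equation}
\label{eq:dual}
\bigl|\EE[\varphi(xe^{-Y})]\bigr|=\Bigl|\int_0^\infty K\varphi(xe^{-v})\rho(v)\,\rd v\Bigr|\le Q\sup_{[0,B]}|K\varphi|\qquad(0<x\le B)
\end{equation}
whenever $K|\varphi|$ is bounded on $[0,B]$.

\emph{Step 5: $Y$ detects the sign change of $f_0$.}
Let $V_N\defeq n(\Psi'(2\delta)-Y)$.
Taylor expansion in \eqref{eq:Fhat} gives, for every real $w$,
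\[
\EE[e^{wV_N}]\to e^{\varsigma w^2/2},\qquad\varsigma\defeq-4B\zeta\,\Psi''(2\delta)>0.
\]
Thus $V_N$ converges in law to $V\sim\mathcal N(0,\varsigma)$, and each of its exponential moments is eventually bounded.

Put $\kappa\defeq B_0|f_0'(B_0)|/n$ and $\chi_N(w)\defeq f_0(B_0e^{w/n})/\kappa$.
By \eqref{eq:ode}, with $t=B_0e^{w/n}$,
\[
\chi_N''+\frac{n-1+t}n\,\chi_N'+\frac{mt}{n^2}\,\chi_N=0,\qquad\chi_N(0)=0,\quad\chi_N'(0)=-1.
\]
Lemma~\ref{lem:kummer}(c) gives $B_0\to\zeta B<B$ and $mB_0/n^2\to1/4$.
The coefficients are therefore uniformly bounded on $\{t\le B\}$, and tend to $1$ and $1/4$ locally uniformly in $w$.
Hence $\chi_N(w)\to-we^{-w/2}$ locally uniformly.
By Gr\"onwall's inequality, $|\chi_N(w)|\le e^{C|w|}$ on $\{t\le B\}$, with $C$ independent of $N$.
At $t=B_1$ we have $w=o(n)$ and $f_0\ge e^{-n}$, so $\kappa\ge e^{-2n}$ for large $N$.

Let $x_N\defeq B_0\exp(\Psi'(2\delta)+\varsigma/n)$.
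Since $\Psi'(2\delta)<\log(1/\zeta)$, we have $x_N\le B$ for large $N$.
By uniform integrability,
\[
\frac1\kappa\EE[f_0(x_Ne^{-Y})]=\EE[\chi_N(\varsigma+V_N)]\to-\EE\bigl[(\varsigma+V)e^{-(\varsigma+V)/2}\bigr]=-\frac\varsigma2e^{-3\varsigma/8}.
\]
Consequently $\EE[f_0(x_Ne^{-Y})]\le-e^{-3n}$ for large $N$.

\emph{Step 6: conclusion.}
Let $f\ge0$ have oscillation $D_f\le1$ in \eqref{eq:D}.
Rescale $f$ so that $1\le e^xKf\le e^{D_f}$ on $[0,B]$.
Then $|K(f-f_0)|\le2D_f$ there.
By $f\ge0$, Step~5 and \eqref{eq:dual},
\[
e^{-3n}\le\EE[(f-f_0)(x_Ne^{-Y})]\le2QD_f .
\]
Hence $D\ge e^{-3n}/(2Q)$, and $\liminf k^{-1}\log D\ge-\Lambda(a)-\Psi(2\delta)$.
Letting $\delta\to0$ and using $k\sim N^2/(16B\zeta)$ proves the lower bound for $\zeta>0$.

If $\zeta=0$, then for each $\zeta'\in(0,1)$ we eventually have $J\ge\lceil N^2/(8B\zeta')\rceil$.
Monotonicity in $J$ gives the lower bound with $\Theta(\zeta')$, and we let $\zeta'\to0$.
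For the final assertion of the theorem, use monotonicity to choose $J(N)\ge N^3$ at which $\EM$ is at least half its supremum over $J$, and apply the case $\zeta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
(a) Let $g=Kf_+$.
By \eqref{eq:Rprime}, $g(x)\ge e^{-x}$ for all $x$.
For $0<x\le B_2$, \eqref{eq:I} gives $x+I(x)\ge2B_2(1-\log2)$, so \eqref{eq:R} yields $g(x)-e^{-x}\le N^{3/2}(2/e)^{2B_2}$.
For $x>B_2$, since $f_+$ is non-increasing, $g(x)\le g(B_2)\le2N^{3/2}e^{-B_2}\le2N^{3/2}(2/e)^{2B_2}$.
As $B_2\ge N/4$, we have $0\le g(x)-e^{-x}\le\varepsilon\defeq2N^{3/2}(2/e)^{N/2}$ everywhere.
Therefore
\[
1-\dhh(\mu,\muM)^2\ge\frac Z{\sqrt{Z(Z+\varepsilon)}}\ge1-\frac\varepsilon{2Z}.
\]
For the second inequality, let $x=\Phi(u)$ and let $S\sim\mathrm{Gamma}(m)$ be independent of $T$, so that $ST\sim\mathrm{Gamma}(n)$.
By Lemma~\ref{lem:kummer}(b) and Jensen's inequality,
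\[
\EE_{\nu_N}[W^2]\le\EE[e^{-2xmT/n}]\le\EE[e^{-2xST/n}]=(1+2x/n)^{-n}\le e^{2x^2/n}g(x)^2 .
\]

(b) If $L(0)\in\{0,\infty\}$, use a one-point prior with zero residual.
Otherwise rescale so that $L(0)=1$.
Take the uniform prior on two points with residuals $0$ and $r$, so that $Z\ge1/2$.
With $x=\frac12\norm r^2$, and an absolute constant $c'>0$,
\[
\dhh(\mu,\muM)^2\ge1-\cos\bigl(\arctan e^{-x/2}-\arctan\sqrt{L(r)}\bigr)\ge c'\bigl(e^{-x/2}-\sqrt{\min\{L(r),1\}}\bigr)^2 .
\]
If $L(r)\le\frac34e^{-n}$ for some $r$ with $x=n$, we are done.
If not, Lemma~\ref{lem:reduction}(a) and \eqref{eq:mono} show that the average of $L$ over the sphere $x=2n$ exceeds $\frac34(2e)^{-n}$.
So some $r$ on that sphere has $L(r)\ge\frac34(2e)^{-n}$.
Since $n\ge2$, we have $e^{-2n}\le(\frac34)^2(2e)^{-n}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
Let $v\defeq(1/n-1/m)^{1/2}<1$.
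For non-zero $\varphi,\psi\in L^2_{\mu_0}$,
\[
\Bigl\Vert\frac\varphi{\norm\varphi}-\frac\psi{\norm\psi}\Bigr\Vert\le\frac{2\norm{\varphi-\psi}}{\norm\varphi}.
\]
Taking $\varphi=e^{-\Phi/2}$ and $\psi=e^{-\Phi_N/2}$ gives \eqref{eq:elementary}.
The estimate $\Phi_N=\frac m{2n}\norm{Pr}^2$ is unbiased, with variance $\Phi^2k/(n(m+1))\le B^2v^2$.
Since $Z\ge e^{-B}$, the upper bound follows.

For the lower bound, take the uniform prior on two points with residuals $0$ and $r$.
Let $r$ be uniform on the sphere of misfit $x$, where $x\in\{B,Be^{-v/2}\}$.
The posterior mass of the second point is $p(x)=(1+e^x)^{-1}$, and its two possible values differ by $\Delta\ge c_B'v$ for some $c_B'>0$.
Let $\hat p$ be the mass that $\muS$ gives to this point, with $\hat p=0$ if $\muS$ is undefined.
Then $|\hat p-p(x)|\le\sqrt2\,\dhh(\mu,\muS)$.

The indicator that $\hat p$ exceeds the midpoint of the two values is itself the output of a scheme, because $W(\omega,0)$ depends only on $\omega$.
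By Lemma~\ref{lem:reduction}(a), its mean is $\EE[f(xT)]$ for some $0\le f\le1$.
The density of $\log T$ is proportional to $e^{ns}(1-e^s)^{k-1}$ on $s<0$, so it is log-concave.
Its variance is $\sum_{j\ge0}((n+j)^{-2}-(m+j)^{-2})\ge v^2$.
A log-concave density on $\R$ is bounded by the reciprocal of its standard deviation \citep[Lemma~5.5]{LV}.
By unimodality, shifting $\log T$ by $v/2$ therefore changes its law by at most $1/2$ in total variation.
So, for one of the two values of $x$, we have $|\hat p-p(x)|\ge\Delta/2$ with probability at least $1/4$.
For some fixed $r$ it follows that $\EE_{\nu_N}[\dhh(\mu,\muS)^2]\ge\Delta^2/32$.
\end{proof}

\end{document}
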